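\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\uh}{\bar{\mathfrak{u}}_{\ell}}
\newcommand{\yh}{\bar{y}_{\ell}}
\newcommand{\ph}{\bar{p}_{\ell}}

\begin{document}

\title[Short proofs of error estimates for bang-bang control]{Short proofs of a posteriori error estimates for a bang-bang optimal control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2010]{Primary 49M25, 65N15, 65N30.}
\keywords{optimal control problems, bang-bang control, variational discretization, a posteriori analysis.}

\begin{abstract}
We give short proofs of Fuica's reliability and local efficiency estimates for the variational discretization of an unregularized, box-constrained control problem for the Poisson equation on a convex polygon or polyhedron. Under the usual measure condition on the adjoint state, with exponent $\beta\in(0,1]$, we bound the control and state errors together by integrating one pointwise inequality. No growth inequality is needed, and the exponent in the bounds for the state and adjoint state rises from $\beta$ to $(1+\beta)/2$. Both efficiency estimates, which hold up to oscillation terms, follow from one local lemma. An appendix proves the standard residual bounds for the Poisson equation that we use.
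\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The aim of this note is to simplify the a posteriori error analysis carried out by Fuica \cite{Fuica} for an elliptic control problem with bang-bang solutions. The setting is the following. Let $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded convex polygonal or polyhedral domain, let $f,y_\Omega\in L^2(\Omega)$, and let $a<b$. The problem is to minimize
\begin{equation}\label{eq:ocp}
J(u):=\frac12\|y_u-y_\Omega\|_\Omega^2,
\quad\text{where}\quad -\Delta y_u=u+f\text{ in }\Omega,\quad y_u=0\text{ on }\partial\Omega,
\end{equation}
over $\mathbb{U}_{ad}:=\{u\in L^2(\Omega):a\le u\le b\text{ a.e.~in }\Omega\}$.

Since $J$ has no Tikhonov term, stability of the optimal control $\bar u$ has to come from the optimal adjoint state $\bar p$. The customary hypothesis is that, for some $\beta\in(0,1]$ and $\mathfrak{C}>0$,
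\begin{equation}\label{eq:measure}
|\{x\in\Omega:|\bar p(x)|\le\varepsilon\}|\le\mathfrak{C}\varepsilon^\beta\qquad\forall\varepsilon>0.
\end{equation}
Deckelnick and Hinze \cite{DH} combined it with the sign structure of the controls to obtain a priori estimates for the variational discretization of \cite{Hinze}. Later analyses often first convert \eqref{eq:measure} into the growth inequality
\begin{equation}\label{eq:growth}
\|u-\bar u\|_{L^1(\Omega)}^{1+1/\beta}\lesssim(\bar p,u-\bar u)_\Omega\qquad\forall u\in\mathbb{U}_{ad}.
\end{equation}
A proof is given by von Daniels \cite[Lemma 8]{vD}, who traces the argument to \cite{WW}. He deduces from it that the Tikhonov regularization error has order $\beta$ for the control and $(1+\beta)/2$ for the state \cite[Theorem 11]{vD}. Related discretization estimates appear in \cite{CM,Jork,vDH}.

A posteriori estimates for regularized approximations of \eqref{eq:ocp} are due to Wachsmuth \cite{W13,W15}. For the unregularized scheme, Fuica proved that a residual estimator is reliable under \eqref{eq:measure} \cite[Theorem 3.1]{Fuica} and locally efficient \cite[Theorem 3.5]{Fuica}. His reliability proof bounds the control error by means of \eqref{eq:growth} and an $L^1$--$L^2$ stability estimate, and then passes to the state and the adjoint state. His efficiency proof treats the two equations separately, each with polynomial element and facet bubbles. Fuica and Jork have since treated semilinear \cite{FJ1} and Navier--Stokes \cite{FJ2} equations, taking a growth condition modeled on \eqref{eq:growth} as a hypothesis.

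Here we prove both theorems of \cite{Fuica}, with two simplifications.
\begin{itemize}
\item \emph{Reliability} (Theorem \ref{thm:rel}). We integrate the pointwise inequality \eqref{eq:pointwise}, whose right-hand side is a multiple of the indicator function of a set of the form in \eqref{eq:measure}. This bounds the control and state errors at once. The growth inequality, the $L^1$--$L^2$ stability estimate, and the separate step for the state are no longer needed. For $\beta<1$ the resulting bound is also sharper.
\item \emph{Efficiency} (Theorem \ref{thm:eff}). The two indicators are rescalings of the same local residual. We bound this residual once, by $L^1$-norms, using translates of one smooth bump function. No bubble function has to be constructed, and the test functions produce no jump terms.
\end{itemize}
We use the same two residual bounds for the Poisson equation that are quoted in \cite{Fuica}, and we prove them in Appendix \ref{sec:app}. The only external tools are then $H^2$-regularity on convex domains, the Sobolev and trace inequalities, the maximum principle, and Scott--Zhang interpolation. We take the logarithmic factor in the estimator to be at least one; Remark \ref{rmk:log} shows that some convention of this kind is necessary.

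The ingredients have precedents. Splitting $\Omega$ at a level of $|\bar p|$ is also how \eqref{eq:growth} is proved in \cite{vD}. There the level is tuned to the unknown control error, whereas we fix it by the error in the adjoint equation. An analogous choice is made for plug-in classifiers under a margin condition \cite{AT}. The exponent $(1+\beta)/2$ is the one found in \cite{vD} for the regularization error. Estimating the element residual first and the jumps second, by local test functions, is Verf\"urth's method \cite{Verfurth}; see also \cite{Nochetto} for the maximum norm.

Section \ref{sec:ocp} recalls the continuous and discrete optimality conditions, and section \ref{sec:apost} contains the two proofs. For numerical experiments with the estimator we refer to \cite[Section 4]{Fuica}.

\subsection{Notation}
We write $(\cdot,\cdot)_G$ and $\|\cdot\|_G$ for the scalar product and norm in $L^2(G)$, $|G|$ for the measure of $G$, and $\mathbf{1}_G$ for its indicator function. Constants hidden in $\lesssim$ depend only on $\Omega$ and the shape regularity of the mesh. In Theorem \ref{thm:rel} they may also depend on $b-a$ and $\mathfrak{C}$. We write $\approx$ when $\lesssim$ holds in both directions.

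\section{The optimal control problem}\label{sec:ocp}

\subsection{Weak formulation}
For $g\in L^2(\Omega)$, let $Sg\in H_0^1(\Omega)$ be defined by $(\nabla Sg,\nabla v)_\Omega=(g,v)_\Omega$ for all $v\in H_0^1(\Omega)$. The operator $S$ is self-adjoint on $L^2(\Omega)$. Because $\Omega$ is convex \cite[Theorem 3.2.1.2]{Grisvard} and $d\le3$,
\begin{equation}\label{eq:reg}
\|Sg\|_{C^{0,1/2}(\overline\Omega)}\lesssim\|Sg\|_{H^2(\Omega)}\lesssim\|g\|_\Omega.
\end{equation}
The functional $J$ is continuous and strictly convex, so \eqref{eq:ocp} has exactly one solution $\bar u$. Its state and adjoint state are
\[
\bar y:=S(\bar u+f),\qquad\bar p:=S(\bar y-y_\Omega).
\]
Optimality means that $J'(\bar u)(u-\bar u)=(\bar p,u-\bar u)_\Omega\ge0$ for all $u\in\mathbb{U}_{ad}$. Since $u$ may be replaced by $\bar u$ on any measurable set, this is equivalent to
\begin{equation}\label{eq:sign}
\bar p\,(u-\bar u)\ge0\quad\text{a.e.~in }\Omega\qquad\forall u\in\mathbb{U}_{ad}.
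\end{equation}

\subsection{Finite element approximation}
Let $\T_\ell$ belong to a shape regular family of conforming simplicial meshes of $\overline\Omega$, and put $h_T:=\operatorname{diam}T$. We write $\mathcal{E}_\ell$ for the set of interior sides and $\mathcal{E}_T$ for the interior sides of $T$. The star $\N_T$ is the union of $T$ and the elements that share a side with it. The space $\mathbb{V}_\ell\subset H_0^1(\Omega)$ consists of the continuous piecewise affine functions with zero trace, and $S_\ell g\in\mathbb{V}_\ell$ is the Galerkin approximation of $Sg$.

The variational discretization of \eqref{eq:ocp} minimizes $\frac12\|S_\ell(u+f)-y_\Omega\|_\Omega^2$ over $\mathbb{U}_{ad}$. Let $\uh$ be any minimizer, and set
\[
\yh:=S_\ell(\uh+f),\qquad\ph:=S_\ell(\yh-y_\Omega).
\]
The argument for \eqref{eq:sign} now gives
\begin{equation}\label{eq:sign_h}
\ph\,(u-\uh)\ge0\quad\text{a.e.~in }\Omega\qquad\forall u\in\mathbb{U}_{ad}.
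\end{equation}

Let $z_\ell\in\mathbb{V}_\ell$, and let $e\in\mathcal{E}_\ell$ be the common side of elements $T^\pm$ with outer normals $\mathbf{n}^\pm$. The jump
\[
j_e(z_\ell):=\llbracket\nabla z_\ell\cdot\mathbf{n}\rrbracket|_e=\mathbf{n}^+\cdot\nabla z_\ell|_{T^+}+\mathbf{n}^-\cdot\nabla z_\ell|_{T^-}
\]
is a constant. Green's formula on each element shows that, for $g\in L^2(\Omega)$,
\begin{equation}\label{eq:residual}
(\nabla(Sg-z_\ell),\nabla v)_\Omega=(g,v)_\Omega-\sum_{e\in\mathcal{E}_\ell}j_e(z_\ell)\int_e v\qquad\forall v\in H_0^1(\Omega).
\end{equation}

\section{A posteriori error estimates}\label{sec:apost}

The indicators and estimators of \cite{Fuica} are
\begin{align*}
E_{st,T}^2&:=h_T^4\|\uh+f\|_T^2+\sum_{e\in\mathcal{E}_T}h_T^3\|j_e(\yh)\|_e^2,
&\eta_{st,2}^2&:=\sum_{T\in\T_\ell}E_{st,T}^2,\\
E_{adj,\infty,T}&:=h_T^{2-\frac d2}\|\yh-y_\Omega\|_T+h_T\max_{e\in\mathcal{E}_T}|j_e(\ph)|,
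&\eta_{adj,\infty}&:=\max_{T\in\T_\ell}E_{adj,\infty,T}.
\end{align*}
Both indicators are instances of the local residual
\[
R_T(g,z_\ell):=h_T^{2-\frac d2}\|g\|_T+h_T\max_{e\in\mathcal{E}_T}|j_e(z_\ell)|.
\]
Indeed, since $|e|\approx h_T^{d-1}$ for $e\in\mathcal{E}_T$,
\begin{equation}\label{eq:same}
E_{st,T}\approx h_T^{d/2}R_T(\uh+f,\yh),\qquad E_{adj,\infty,T}=R_T(\yh-y_\Omega,\ph).
\end{equation}
We also set
\[
\iota_\ell:=\max\Big\{1,\Big|\log\min_{T\in\T_\ell}h_T\Big|\Big\},\qquad
\eta:=\eta_{st,2}+\iota_\ell\,\eta_{adj,\infty}.
\]

\subsection{Reliability}

\subsubsection{Auxiliary upper bounds}
The functions $\yh$ and $\ph$ are the Galerkin approximations of
\[
\hat y:=S(\uh+f)\qquad\text{and}\qquad\hat p:=S(\yh-y_\Omega).
\]
The standard residual bounds for the Poisson equation (Lemma \ref{lem:poisson}) and \eqref{eq:same} therefore give
\begin{equation}\label{eq:aux}
\|\hat y-\yh\|_\Omega+\|\hat p-\ph\|_{L^\infty(\Omega)}\le C_0\eta,
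\end{equation}
where $C_0>0$ depends only on $\Omega$ and the shape regularity.

\subsubsection{Reliability estimates}
Since $\eta^{(1+\beta)/2}\le\frac12(\eta+\eta^\beta)$, the next result contains \cite[Theorem 3.1]{Fuica}, in which the second bound is $\eta+\eta^\beta$.

\begin{theorem}[reliability estimates]\label{thm:rel}
If \eqref{eq:measure} holds, then every discrete minimizer $\uh$ satisfies
\[
\|\bar u-\uh\|_{L^1(\Omega)}\lesssim\eta^\beta,\qquad
\|\bar y-\yh\|_\Omega+\|\bar p-\ph\|_{L^\infty(\Omega)}\lesssim\eta+\eta^{\frac{1+\beta}{2}}.
\]
\end{theorem}

\begin{proof}
Put $w:=\uh-\bar u$ and let $\varepsilon>0$ satisfy $\varepsilon\ge C_0\eta$. By \eqref{eq:sign} we have $\bar pw=|\bar p||w|$. By \eqref{eq:sign_h} we have $\ph w\le0$, so $\hat pw\le\varepsilon|w|$ by \eqref{eq:aux}. Hence, almost everywhere,
\begin{equation}\label{eq:pointwise}
(\hat p-\bar p)w+\varepsilon|w|\le(2\varepsilon-|\bar p|)|w|\le2\varepsilon(b-a)\mathbf{1}_{\{|\bar p|\le2\varepsilon\}}.
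\end{equation}
Now $\hat p-\bar p=S(\yh-\bar y)$ and $Sw=\hat y-\bar y$, and $S$ is self-adjoint. Thus
\[
2(\hat p-\bar p,w)_\Omega=2(\yh-\bar y,\hat y-\bar y)_\Omega\ge\|\bar y-\yh\|_\Omega^2-\|\hat y-\yh\|_\Omega^2.
\]
Integrating \eqref{eq:pointwise} and using \eqref{eq:aux} and \eqref{eq:measure}, we obtain
\begin{equation}\label{eq:key}
\|\bar y-\yh\|_\Omega^2+2\varepsilon\|w\|_{L^1(\Omega)}\le\varepsilon^2+8\mathfrak{C}(b-a)\varepsilon^{1+\beta}.
\end{equation}
We keep one term on the left at a time and let $\varepsilon\downarrow C_0\eta$. This gives
\[
\|\bar y-\yh\|_\Omega\lesssim\eta+\eta^{\frac{1+\beta}{2}},\qquad\|w\|_{L^1(\Omega)}\lesssim\eta+\eta^\beta.
\]
The latter is the claimed control estimate if $\eta\le1$, and for $\eta>1$ that estimate follows from $|w|\le b-a$. Finally, \eqref{eq:reg} and \eqref{eq:aux} yield
\[
\|\bar p-\ph\|_{L^\infty(\Omega)}\le\|S(\bar y-\yh)\|_{L^\infty(\Omega)}+C_0\eta\lesssim\|\bar y-\yh\|_\Omega+\eta.\qedhere
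\]
\end{proof}

\begin{remark}[the logarithmic factor]\label{rmk:log}
In \cite{Fuica}, $\iota_\ell$ is defined as $|\log\min_Th_T|$. This equals our factor as soon as one element has diameter at most $1/3$, and the two are comparable unless $\min_Th_T$ is close to $1$.

If $\min_Th_T=1$, the literal definition gives zero and the estimate can fail. To see this, cut the unit square along both diagonals and take $f=-a$ and $y_\Omega=-1$. Then $\bar u=\uh=a$, $\bar y=\yh=0$, and $\eta_{st,2}=0$. The function $\ph$ is a positive multiple of the central hat function, so it differs from $\bar p=S1$. Yet \eqref{eq:measure} holds with $\beta=1/2$, because $2\pi^2\bar p\ge\sin(\pi x_1)\sin(\pi x_2)$ by the maximum principle.
\end{remark}

\subsection{Efficiency}
Assumption \eqref{eq:measure} plays no role in this section. One lemma serves for both equations.

\begin{lemma}[local residual bound]\label{lem:local}
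Let $g\in L^2(\Omega)$ and $z_\ell\in\mathbb{V}_\ell$, and let $q$ be affine on each element, not necessarily continuous. Then, for every $T\in\T_\ell$,
\[
R_T(q,z_\ell)\lesssim A:=h_T^{-d}\|Sg-z_\ell\|_{L^1(\N_T)}+h_T^{2-d}\|g-q\|_{L^1(\N_T)}.
\]
\end{lemma}

\begin{proof}
Neither side changes if we substitute $x=h_T\tilde x$ and multiply $g$ and $q$ by $h_T^2$. We may therefore assume that $h_T=1$; all constants below depend only on $d$ and the shape regularity. If $v$ is smooth and supported in the interior of $\N_T$, the left-hand side of \eqref{eq:residual} equals $-(Sg-z_\ell,\Delta v)_\Omega$. Hence
\begin{equation}\label{eq:test}
\Big|(q,v)_\Omega-\sum_{e\in\mathcal{E}_\ell}j_e(z_\ell)\int_ev\Big|\lesssim A\|v\|_{C^2}.
\end{equation}

The barycentric coordinates of the elements $T'\subset\N_T$ have uniformly bounded gradients. So there is a fixed $\rho>0$ such that the ball of radius $\rho$ about the barycenter $x_{T'}$ of $T'$ lies in $T'$, and the ball of radius $\rho$ about the barycenter $x_e$ of $e\in\mathcal{E}_T$ lies in the union of the two elements sharing $e$. Fix a radial function $\chi\in C_c^\infty(B(0,\rho))$ with $\chi\ge0$ and $\chi(0)>0$.

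First take $v=q\,\chi(\cdot-x_{T'})$, which vanishes on all sides. Norms on the space of affine functions are equivalent, so \eqref{eq:test} gives
\[
\|q\|_{L^\infty(T')}^2\lesssim(q,v)_\Omega\lesssim A\|q\|_{L^\infty(T')}.
\]
Thus $\|q\|_{L^\infty(\N_T)}\lesssim A$. Next take $v=\chi(\cdot-x_e)$. It vanishes on all sides except $e$, and $\int_ev$ is a fixed positive number. Now \eqref{eq:test} gives $|j_e(z_\ell)|\lesssim A+\|q\|_{L^\infty(\N_T)}\lesssim A$.
\end{proof}

Let $\Pi$ be the $L^2(\Omega)$-orthogonal projection onto the piecewise constant functions on $\T_\ell$.

\begin{theorem}[local efficiency]\label{thm:eff}
For every discrete minimizer $\uh$ and every $T\in\T_\ell$,
\begin{align*}
E_{st,T}&\lesssim\|\bar y-\yh\|_{\N_T}+h_T^{2-\frac d2}\|\bar u-\uh\|_{L^1(\N_T)}+h_T^2\|(I-\Pi)(\uh+f)\|_{\N_T},\\
E_{adj,\infty,T}&\lesssim\|\bar p-\ph\|_{L^\infty(\N_T)}+h_T^{2-\frac d2}\|\bar y-\yh\|_{\N_T}+h_T^{2-\frac d2}\|(I-\Pi)y_\Omega\|_{\N_T}.
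\end{align*}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:local} with
\[
(g,z_\ell,q)=(\bar u+f,\ \yh,\ \Pi(\uh+f))\quad\text{and}\quad(g,z_\ell,q)=(\bar y-y_\Omega,\ \ph,\ \yh-\Pi y_\Omega).
\]
In the first case $Sg=\bar y$ and $g-q=\bar u-\uh+(I-\Pi)(\uh+f)$. In the second, $Sg=\bar p$ and $g-q=\bar y-\yh-(I-\Pi)y_\Omega$. Replacing the first argument of $R_T$ in \eqref{eq:same} by $q$ costs at most the last term of the respective claim. Both claims then follow from H\"older's inequality in the form
\[
\|\cdot\|_{L^1(\N_T)}\lesssim h_T^{d/2}\|\cdot\|_{\N_T}\lesssim h_T^d\|\cdot\|_{L^\infty(\N_T)}.\qedhere
\]
\end{proof}

Since $\Pi$ gives the best constant approximation on each element, our oscillation terms are no larger than those in \cite{Fuica}. Squaring the two estimates therefore yields \cite[Lemmas 3.3 and 3.4]{Fuica}, and adding the squares yields \cite[Theorem 3.5]{Fuica}.

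\appendix

\section{Residual bounds for the Poisson equation}\label{sec:app}

The two bounds below are known; see \cite[Section 2.4]{AO} and \cite[Lemma 4.2]{AORS}. They are used without proof in \cite{Fuica}, and we prove them only to keep this note self-contained. For the maximum norm we use a regularized Green's function, in the spirit of \cite{DDP,Nochetto}, and the weights familiar from a priori analysis \cite[Chapter 8]{BS}.

\begin{lemma}[Poisson equation]\label{lem:poisson}
Let $g\in L^2(\Omega)$, $\xi:=Sg-S_\ell g$, and $R_T:=R_T(g,S_\ell g)$. Then
\[
\|\xi\|_\Omega^2\lesssim\sum_{T\in\T_\ell}h_T^dR_T^2,\qquad
\|\xi\|_{L^\infty(\Omega)}\lesssim\iota_\ell\max_{T\in\T_\ell}R_T.
\]
\end{lemma}

\begin{proof}
The argument has three steps.

\underline{Step 1.} (duality) Let $\phi\in L^2(\Omega)$ and $v:=S\phi$, and let $\omega_T$ be the union of the elements that meet $T$. The Scott--Zhang interpolant $v_\ell\in\mathbb{V}_\ell$ of $v$ satisfies \cite[Section 4]{SZ}
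\[
\|D^k(v-v_\ell)\|_{L^1(T)}\lesssim h_T^{2-k}\|D^2v\|_{L^1(\omega_T)},\qquad k=0,1,2.
\]
After scaling, the embedding $W^{2,1}(T)\hookrightarrow L^2(T)$ and the trace inequality in $W^{1,1}(T)$ give
\[
h_T^{\frac d2-2}\|v-v_\ell\|_T+h_T^{-1}\|v-v_\ell\|_{L^1(\partial T)}\lesssim\|D^2v\|_{L^1(\omega_T)}.
\]
By Galerkin orthogonality and \eqref{eq:residual},
\begin{equation}\label{eq:dual}
|(\xi,\phi)_\Omega|=|(\nabla\xi,\nabla(v-v_\ell))_\Omega|\lesssim\sum_{T\in\T_\ell}R_T\|D^2v\|_{L^1(\omega_T)}.
\end{equation}
The patches $\omega_T$ have bounded overlap and $|\omega_T|\lesssim h_T^d$. The choice $\phi=\xi$, the Cauchy--Schwarz inequality, and \eqref{eq:reg} thus prove the first bound.

\underline{Step 2.} (averaging) Put $R:=\max_TR_T$ and $h:=\min\{1/2,\min_Th_T\}$. Then
\[
\|g\|_\Omega^2\le R^2\sum_{T\in\T_\ell}h_T^{d-4}\lesssim h^{-4}R^2.
\]
As $\nabla S_\ell g$ is piecewise constant, $\|\nabla S_\ell g\|_{L^\infty(\Omega)}\lesssim h^{-d/2}\|\nabla S_\ell g\|_\Omega\lesssim h^{-2}\|g\|_\Omega$. Together with \eqref{eq:reg}, this gives the crude bound $\|\xi\|_{C^{0,1/2}(\overline\Omega)}\lesssim h^{-4}R$.

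Place the origin at a point of $\overline\Omega$ where $|\xi|$ is maximal. Let $r:=h^8$, $G:=\Omega\cap B(0,r)$, $\phi:=|G|^{-1}\mathbf{1}_G$, and $v:=S\phi$. The crude bound and \eqref{eq:dual} imply
\[
\|\xi\|_{L^\infty(\Omega)}\lesssim r^{1/2}h^{-4}R+|(\xi,\phi)_\Omega|\lesssim R\,\big(1+\|D^2v\|_{L^1(\Omega)}\big).
\]

\underline{Step 3.} (proof that $\|D^2v\|_{L^1(\Omega)}\lesssim\iota_\ell$) Let $\sigma(x):=(r^2+|x|^2)^{1/2}$. Then $\int_\Omega\sigma^{-d}\lesssim\log(1/r)\lesssim\iota_\ell$. By the Cauchy--Schwarz inequality, it suffices to show that
\begin{equation}\label{eq:weighted}
\|\sigma^{d/2}D^2v\|_\Omega^2\lesssim\iota_\ell.
\end{equation}
Convexity gives $|G|\gtrsim r^d$, so $0\le\phi\lesssim r^{-d}$ and $\|\sigma^{d/2}\phi\|_\Omega\lesssim1$. Let $\Gamma(x):=\frac1{2\pi}\log(\operatorname{diam}\Omega/|x|)$ if $d=2$, and $\Gamma(x):=1/(4\pi|x|)$ if $d=3$. The maximum principle gives $0\le v\le\Gamma*\phi$ in $\Omega$, whence
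\[
0\le v\lesssim\iota_\ell\quad(d=2),\qquad0\le v\lesssim\sigma^{-1}\quad(d=3).
\]
For a smooth function $m$ we have $mv=S(m\phi-2\nabla m\cdot\nabla v-v\Delta m)$. By \eqref{eq:reg} and the product rule,
\begin{equation}\label{eq:commutator}
\|mD^2v\|_\Omega^2\lesssim\|m\phi\|_\Omega^2+\int_\Omega\big(|\nabla m|^2|\nabla v|^2+|D^2m|^2v^2\big).
\end{equation}

If $d=2$, we add \eqref{eq:commutator} for the three affine functions $m=r$, $m=x_1$, and $m=x_2$. This gives
\[
\|\sigma D^2v\|_\Omega^2\lesssim1+\|\nabla v\|_\Omega^2=1+(\phi,v)_\Omega\lesssim\iota_\ell.
\]

If $d=3$, we take $m=\sigma^{3/2}$, so that $|\nabla m|^2\lesssim\sigma$ and $|D^2m|^2\lesssim\sigma^{-1}$. Testing the equation for $v$ with $\sigma v$ gives
\[
\int_\Omega\sigma|\nabla v|^2=(\phi,\sigma v)_\Omega+\frac12\int_\Omega v^2\Delta\sigma.
\]
Since $|\Delta\sigma|\lesssim\sigma^{-1}$ and $0\le v\lesssim\sigma^{-1}$, inequality \eqref{eq:commutator} yields
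\[
\|\sigma^{3/2}D^2v\|_\Omega^2\lesssim1+\int_\Omega\sigma^{-3}\lesssim\iota_\ell.
\]
This proves \eqref{eq:weighted} in both dimensions.
\end{proof}

\end{document}
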